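# Attribute noise and the size of hypothesis lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study list learning over $n$ binary attributes, each flipped with its own unknown probability. Cheraghchi, Grigorescu, Juba, Wimmer and Xie (2021) asked whether functions of $O(\log n)$ attributes admit lists of polynomial size. We show that they do not. Conjunctions, majorities and parities of $\log n$ attributes need lists of size $n^{\Omega(\log\log\log n)}$, even with unlimited data.

For learners that use $\mathrm{poly}(k,\log n)$ examples, the optimal list size for conjunctions of $k\le\sqrt n$ literals is $k^{\Theta(k)}$. Such learners can produce polynomial lists exactly when $k=O(\log n/\log\log n)$.

We also answer two further questions of the same authors, for classes closed under renaming of attributes. Bounded lists exist if and only if the number of relevant attributes is bounded. If the flips may be dependent, bounded lists exist only for constant functions.

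## 1 Introduction

Errors in recorded attributes are harder to undo than errors in labels. The learner is judged on clean points, which it never sees, so it cannot validate a hypothesis on its data.

When the noise rates are known, conjunctions and $k$-DNF are learnable (Shackelford and Volper, 1988; Decatur and Gennaro, 1995). When the rates are unknown and unequal, different targets can generate identical data (Goldman and Sloan, 1995). Cheraghchi et al. (2021) therefore let the learner return a list that contains an accurate hypothesis. They gave an algorithm for $k$-conjunctions, with running time $\mathrm{poly}(n)\,k^{O(k)}$, assuming pairwise independent attributes. They also proved lower bounds of $2^{\Omega(k)}$ for parities and majorities, and for conjunctions at error $O(1/k)$. These bounds are only polynomial when $k=O(\log n)$. They left that regime open, and also asked which classes are list learnable under product noise and under general noise.

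Our main contributions are lower bounds that grow faster than any exponential in $k$ (Theorems 1 and 2), and a distribution-free algorithm that matches the second of them (Theorem 3). Theorems 4 and 5 give the two characterizations. All five theorems allow hypotheses of arbitrary form.

## 2 Problem description

Let $D$ be a distribution on $\{-1,1\}^n$, and let $c$ belong to a class $\mathcal C$ of $\pm1$-valued functions. The learner observes $(\tilde{\mathbf x},y)$, where $\mathbf x\sim D$, $y=c(\mathbf x)$ and $\tilde x_i=x_ie_i$. The noise vector $\mathbf e\in\{-1,1\}^n$ is independent of $\mathbf x$. Its rates $p_i=\Pr[e_i=-1]$ are unknown, but are at most a known $p\in(0,1/2)$. Write $\mu_i=1-2p_i$ and $\mu=1-2p$.

In the **product noise model**, which is our default, the $e_i$ are independent. In the **dependent noise model** their joint law is arbitrary. An *instance* consists of $D$, $c$ and the law of $\mathbf e$. A hypothesis $h$ is *accurate* for an instance if $\Pr_D[h(\mathbf x)\ne c(\mathbf x)]\le\epsilon$.

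For a function $f$ of $k$ variables, let $\mathcal C_n(f)$ consist of all functions $f(x_{i_1},\dots,x_{i_k})$ with distinct indices in $[n]$. We always assume that $f$ depends on all its variables. For a family $\mathcal F$, put $\mathcal C_n(\mathcal F)=\bigcup_{f\in\mathcal F}\mathcal C_n(f)$. The *sensitivity* of $f$ is the maximum, over inputs, of the number of single flips that change its value. A *$k$-conjunction* has at most $k$ literals.

**Definition 1.** A *net* for a law $P$ of $(\tilde{\mathbf x},y)$ is a set containing an accurate hypothesis for every instance that produces $P$. The *list size* $L(\mathcal C,\epsilon,p)$ is the least $L$ such that every $P$ has a net of size at most $L$. Under dependent noise it is denoted $L^{\rm dep}$. A *list learner* draws examples and, on every instance, returns a list that contains an accurate hypothesis with probability at least $2/3$.

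Our lower bounds on $L$ and $L^{\rm dep}$ also hold, up to a factor $2/3$, for list learners with any number of examples.

## 3 List sizes under attribute noise

We begin with an example showing why lower bounds must allow hypotheses from outside the class. Proofs and details of the examples are in the Supplementary Material.

**Example 1.** Let $y$ be uniform, and let $\tilde x_1,\dots,\tilde x_n$ be copies of $y$, flipped independently with probability $p$. Each of the $n$ targets $c(\mathbf x)=x_j$ can produce this law. For $\epsilon<p/2$, a list of conjunctions needs $n$ members to serve these instances. A single majority vote of $O(\mu^{-2}\log(1/\epsilon))$ attributes serves all of them.

Voting stops helping when there are $k$ relevant attributes, each with somewhat fewer than $\log k$ copies. The first theorem shows that no other hypothesis helps much either.

**Theorem 1.** Fix $p,\epsilon\in(0,1/2)$. If $f$ has $k$ variables and sensitivity $s$, and $n\ge k+s^2$, then, as $s\to\infty$,
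$$L(\mathcal C_n(f),\epsilon,p)\ \ge\ (\log s)^{((1-2\epsilon)^2-o(1))\,s}.$$

**Remark 1.** A nonconstant symmetric function changes value between some Hamming weights $j$ and $j+1$, so $s\ge\max(k-j,j+1)>k/2$. Hence conjunctions, parities and nonconstant $r$-of-$k$ thresholds with $k=\Theta(\log n)$ need lists of size $n^{\Omega(\log\log\log n)}$. This holds at every constant noise rate and every constant error below $1/2$.

With a polynomial number of examples the lists must be longer still, and we can determine their size.

**Theorem 2.** Fix $p,\epsilon\in(0,1/2)$ and $a\ge1$, and let $n\ge k^2$. Every list learner for $k$-conjunctions that uses at most $k^a$ examples needs lists of size $k^{\Omega(k)}$ as $k\to\infty$. The constant in the exponent depends only on $a$ and $\epsilon$.

**Theorem 3.** There is a list learner for $k$-conjunctions, valid for every $D$, with list size $(2k/\epsilon\mu)^{O(k)}$. It uses $\mathrm{poly}(k/\epsilon\mu)\log n$ examples and runs in time $\mathrm{poly}(n,k/\epsilon\mu)+(2k/\epsilon\mu)^{O(k)}$.

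**Remark 2.** Fix $p$ and $\epsilon$. Then $k$-conjunctions are learnable with $\mathrm{poly}(n)$ hypotheses from $\mathrm{poly}(k,\log n)$ examples **if and only if $k=O(\log n/\log\log n)$**. Theorem 3 gives sufficiency, in polynomial time. For necessity, note that when $k\ge\log n/\log\log n$ the sample size is polynomial in $k'=\min(k,\lfloor\sqrt n\rfloor)$, and apply Theorem 2 with $k'$.

We turn to general classes, first under product noise and then under dependent noise.

**Theorem 4.** $L(\mathcal C_n(\mathcal F),\epsilon,p)$ is bounded in $n$ for all $\epsilon>0$ and $p<1/2$ if and only if the functions in $\mathcal F$ have a bounded number of variables. More precisely:

(a) If $f$ has $k$ variables, $n\ge2k$ and $\epsilon\le p/25$, then $L(\mathcal C_n(f),\epsilon,p)\ge2^{k/4}$.

(b) Let $d\ge1$. Suppose that for each $c\in\mathcal C$ there is a multilinear polynomial $F$ of degree at most $d$, with coefficients of total absolute value at most $W$, such that $cF\ge1$ everywhere. Then $\log L(\mathcal C,\epsilon,p)=O(dT\log(dT/\mu))$, where $T=\lfloor4W^2\epsilon^{-2}\mu^{-2d}\rfloor+1$.

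**Example 2.** Fix $p$ and $\epsilon\le p/25$. Decision trees of depth $d$ on $n\ge2^{d+1}$ attributes have list size $2^{2^{\Theta(d)}}$.

**Theorem 5.** If $f$ has $k\ge1$ variables, $n\ge k$ and $\epsilon<p/2$, then
$$\Big(\tfrac14\lfloor n/k\rfloor^{(1-2\epsilon/p)^2}\Big)^k\ \le\ L^{\rm dep}(\mathcal C_n(f),\epsilon,p)\ \le\ n^k .$$
Thus $L^{\rm dep}(\mathcal C_n(\mathcal F),\epsilon,p)$ is bounded in $n$ only if every function in $\mathcal F$ is constant.

**Remark 3.** As $\epsilon\to0$, the exponent of $n$ in the lower bound tends to $k$. Under dependent noise, the best list is then almost as long as the class itself.

## 4 Looking forward

Three questions remain open. For learners with unlimited data, we place the list size of $k$-conjunctions between $(\log k)^{\Omega(k)}$ and $k^{O(k)}$, and do not know its order. The set system behind Theorem 1, with $k$ groups of about $\log k$ elements, also underlies the lower bound for robust sunflowers of Alweiss et al. (2021), so their methods may help here. For arbitrary functions of $k$ attributes, Theorem 4 leaves a gap between a single and a double exponential. Finally, we have no characterization for classes that are not closed under renaming.

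# Supplementary material

## A Proofs

### A.1 Tools for the lower bounds

Arrange $km$ attributes $x_{ij}$ in $k$ groups of size $m$. Any further attributes are constant and noiseless. A *selector* $\sigma\in[m]^k$ selects attribute $(i,\sigma_i)$ from group $i$, and defines the target $f(x_{1\sigma_1},\dots,x_{k\sigma_k})$. Each proof builds one instance per selector. It then bounds the fraction of selectors for which a fixed hypothesis is accurate.

**Copy instances.** Fix a law for $\mathbf z\in\{-1,1\}^k$. In instance $\sigma$, put $x_{i\sigma_i}=z_i$. Every other $x_{ij}$ is $z_i$ flipped independently with probability $p$. The noise rate is $p$ on selected attributes and $0$ elsewhere. For every $\sigma$, the learner sees $f(\mathbf z)$ and $m$ independently flipped copies of each $z_i$. So all the instances produce the same law. Cheraghchi et al. (2021) use this construction with $m=2$.

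The following lemma does the counting.

**Lemma 1.** Let $\nu$ be a distribution on a finite set $\Omega$. Let $\Delta_{ij}:\Omega\to[-1,1]$ satisfy $\sum_{i,j}\Delta_{ij}^2\le Bk$ at every point. Suppose that for each $\sigma$ in a set $\mathcal A\subseteq[m]^k$ there is a distribution $\nu_\sigma\le2^k\nu$ with
$$\mathbb E_{\nu_\sigma}\sum_i\Delta_{i\sigma_i}^2\ge\alpha k .$$
Then $|\mathcal A|/m^k\le\big(2(1+B)m^{-\alpha}\big)^k$.

*Proof.* Put $Z_\sigma=m^{\sum_i\Delta_{i\sigma_i}^2}$. By convexity, $m^t\le1+mt$ for $t\in[0,1]$. Together with the AM–GM inequality, this gives at every point
$$m^{-k}\sum_\sigma Z_\sigma\le\prod_i\Big(1+\sum_j\Delta_{ij}^2\Big)\le(1+B)^k .$$
For $\sigma\in\mathcal A$, Jensen's inequality gives $\mathbb E_\nu Z_\sigma\ge2^{-k}\mathbb E_{\nu_\sigma}Z_\sigma\ge2^{-k}m^{\alpha k}$. Integrating the display against $\nu$ proves the claim. ∎

We also use the following form of Bessel's inequality. Suppose $\mathbf u$ has independent $\pm1$ coordinates, each taking its rarer value with probability $q$, and $g$ takes values in $[0,1]$. Then
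$$\sum_j\big(\mathbb E[g(\mathbf u)\mid u_j=1]-\mathbb E[g(\mathbf u)\mid u_j=-1]\big)^2\le\frac{\operatorname{Var}g}{q(1-q)}\le\frac1{2q}.\tag{1}$$
Finally, if the label is uniform and $h$ is accurate, then $g=(1+h)/2$ satisfies
$$\mathbb E[g(\mathbf x)\mid y=1]-\mathbb E[g(\mathbf x)\mid y=-1]\ge1-2\epsilon.\tag{2}$$

### A.2 Proof of Theorem 1

Choose an input of sensitivity $s$, and hold the variables that are not sensitive there constant. After a change of signs we may assume that $k=s$, that $f(\mathbf 1)=1$, and that $f=-1$ at every neighbour of the all-ones vector $\mathbf 1$.

Use copy instances with $m=\lfloor\ln k/(2\ln(1/p))\rfloor$, so that $p^{-m}\le\sqrt k$. Let $\mathbf z=\mathbf 1$ with probability $1/2$, and otherwise let $\mathbf z$ be a uniformly chosen neighbour of $\mathbf 1$.

Let $\nu$ make each attribute $-1$ independently with probability $p$. In instance $\sigma$, the law $\nu_\sigma$ of a clean positive example is $\nu$ conditioned on the selected attributes being $1$. Hence $\nu_\sigma\le2^k\nu$.

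Fix $h$ and put $g=(1+h)/2$. Let $\mathbf u\in\{-1,1\}^m$ have independent coordinates with $\Pr[u_j=1]=p$. Write $\mathbf x^{i\leftarrow\mathbf u}$ for $\mathbf x$ with group $i$ replaced by $\mathbf u$, and define
$$\Delta_{ij}(\mathbf x)=\mathbb E[g(\mathbf x^{i\leftarrow\mathbf u})\mid u_j=1]-\mathbb E[g(\mathbf x^{i\leftarrow\mathbf u})\mid u_j=-1].$$
By (1), we may take $B=1/(2p)$ in Lemma 1.

Suppose $h$ is accurate for $\sigma$. Average the two terms of $\Delta_{i\sigma_i}(\mathbf x)$ over a uniform $i$ and $\mathbf x\sim\nu_\sigma$.

- The second term averages to exactly $\mathbb E[g\mid y=-1]$.
- The first term averages to $\mathbb E_{\nu_\sigma}[g\cdot\frac1k\sum_i\ell_i]$. Here $\ell_i$ is the likelihood ratio for changing the probability of $-1$ from $p$ to $1-p$ on the unselected attributes of group $i$.

The $\ell_i$ are independent, have mean $1$, and lie in $[0,\sqrt k]$. Their average therefore has variance at most $k^{-1/2}$. So the first term averages to within $k^{-1/4}$ of $\mathbb E[g\mid y=1]$. By (2),
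$$\mathbb E_{\nu_\sigma}\frac1k\sum_i\Delta_{i\sigma_i}\ge1-2\epsilon-k^{-1/4}.$$
By Cauchy–Schwarz, Lemma 1 applies for large $k$ with $\alpha=(1-2\epsilon-k^{-1/4})^2$. Every net thus has at least $(m^\alpha/(2+1/p))^k$ members. Since $m=\Theta(\log k)$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Put $t=\lfloor a\rfloor+1$. Decreasing $k$ by less than $t$, assume that $k=tb$ for an integer $b$. The sample size is still $O(k^a)$. Set
$$m=\lfloor k/\ln k\rfloor,\qquad\theta=1-2^{-1/b},\qquad\kappa=1/(k\ln k).$$
For large $k$ we have $\kappa\le\theta\le t/k\le p$.

**The instances.** Divide the $k$ groups into $t$ blocks of $b$ groups. Let $\pi$ be the law on $\mathbf z\in\{-1,1\}^{km}$ with independent coordinates, each equal to $-1$ with probability $\theta$. Given $\sigma$, let $\psi_l(\mathbf z)=1$ if all selected coordinates in block $l$ equal $1$, and let $\psi_l(\mathbf z)=-1$ otherwise. Under $\pi$, the $\psi_l$ are independent uniform signs.

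In instance $\sigma$ the label is uniform.

- If $y=1$, put $\mathbf z=\mathbf 1$.
- If $y=-1$, draw $\mathbf z$ from $\pi$ conditioned on $\prod_l\psi_l=-1$. This law has density $1-\prod_l\psi_l$ with respect to $\pi$.

Obtain $\mathbf x$ from $\mathbf z$ by flipping each unselected coordinate independently with probability $p$. The noise rate is $p$ on selected attributes and $0$ elsewhere. Then $y$ is exactly the conjunction of the selected attributes. Also, $\tilde{\mathbf x}$ is $\mathbf z$ with all coordinates flipped independently with probability $p$.

**The examples do not reveal $\sigma$.** Let $P_\sigma$ be the observed law. Let $P_0$ be the observed law when the conditioning is omitted; it does not depend on $\sigma$. The likelihood ratio $P_\sigma/P_0$ equals $1$ on positive examples and $1-\prod_l\mathbb E_\pi[\psi_l\mid\tilde{\mathbf x}]$ on negative ones.

Under $\pi$, the correlation $\varrho$ between $z_{ij}$ and $\tilde x_{ij}$ satisfies
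$$\varrho^2=\frac{\mu^2\operatorname{Var}z_{ij}}{\operatorname{Var}\tilde x_{ij}}\le\frac{4\theta}{4p(1-p)}\le\frac{2\theta}p .$$
Conditional expectation maps a product of $r$ distinct standardized coordinates of $\mathbf z$ to $\varrho^r$ times the corresponding product for $\tilde{\mathbf x}$. These products form orthonormal bases. As $\psi_l$ has mean $0$ and variance $1$, the second moment of $\mathbb E_\pi[\psi_l\mid\tilde{\mathbf x}]$ is at most $\varrho^2$. The blocks are independent, so
$$\chi^2(P_\sigma\,\|\,P_0)\le\varrho^{2t}=O(k^{-t}).$$
Since $t>a$, samples of size $O(k^a)$ from $P_\sigma$ and from $P_0$ have total variation distance $o(1)$.

Run the learner on $P_0$. For each $\sigma$, its list contains a hypothesis accurate for $\sigma$ with probability at least $1/2$. Hence some list serves half of all selectors.

**One hypothesis serves few selectors.** Fix $h$ and put $g=(1+h)/2$. Let $G(\mathbf x)$ be the mean of $g$ after each attribute of $\mathbf x$ is flipped independently with probability $\kappa$. Define
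$$\Delta_{ij}(\mathbf x)=G(\mathbf x)-G(\mathbf x\text{ with }x_{ij}\text{ flipped}).$$
This is $1-2\kappa$ times a difference of the kind in (1), with $\mathbf u$ the vector of random flips. So $\sum_{i,j}\Delta_{ij}^2\le1/(2\kappa)$, and we may take $B=\frac12\ln k$.

Suppose $h$ is accurate for $\sigma$. For $\mathbf v\in\{-1,1\}^k$, let $\varphi(\mathbf v)$ be the mean of $G$ when the selected attributes equal $\mathbf v$ and the others are independently $-1$ with probability $p$.

We compare $\varphi(\mathbf v)$ with the mean of $g$ in instance $\sigma$, given that the selected attributes equal $\mathbf v$. The extra flips touch a selected attribute with probability at most $k\kappa=o(1)$. In both experiments the unselected attributes are independent, with probabilities of $-1$ in $[p,p+\theta\mu]$. The Kullback–Leibler divergence between their two laws is at most $km\theta^2/(p(1-p))=o(1)$. By Pinsker's inequality the two means differ by $o(1)$, uniformly in $\mathbf v$.

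Now let $\mathbf v$ have independent coordinates, each equal to $-1$ with probability $\theta$. For large $k$, (2) gives
$$\varphi(\mathbf 1)-\mathbb E\Big[\varphi(\mathbf v)\,\Big|\,\prod_l\psi_l=-1\Big]\ge\tfrac12-\epsilon .$$
The events $\mathbf v=\mathbf 1$ and $\prod_l\psi_l=-1$ are disjoint, with probabilities $2^{-t}$ and $1/2$. Write $\operatorname{Var}\varphi=\frac12\mathbb E(\varphi(\mathbf v)-\varphi(\mathbf v'))^2$ for an independent copy $\mathbf v'$. Keeping only the pairs with one point in each event gives
$$\operatorname{Var}\varphi\ge2^{-t-1}(\tfrac12-\epsilon)^2 .$$

Let $\nu_\sigma$ be the product law under which $-1$ has probability $\theta$ on selected attributes and $p$ elsewhere. The Efron–Stein inequality, followed by Jensen's inequality, yields
$$\operatorname{Var}\varphi\le\theta\sum_i\mathbb E\big(\varphi(\mathbf v)-\varphi(\mathbf v\text{ with }v_i\text{ flipped})\big)^2\le\frac tk\,\mathbb E_{\nu_\sigma}\sum_i\Delta_{i\sigma_i}^2 .$$
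With $\nu$ as in A.2, we have $\nu_\sigma\le2^k\nu$ because $\theta\le p$. So Lemma 1 applies with $\alpha=2^{-t-1}(\frac12-\epsilon)^2/t$. The fraction of selectors served by $h$ is at most
$$\big((2+\ln k)\,m^{-\alpha}\big)^k=k^{-(\alpha-o(1))k}.$$
A list serving half of the selectors therefore has at least $k^{(\alpha-o(1))k}$ members. ∎

### A.4 Proof of Theorem 3

The algorithm finds a pool of polynomially many attributes and guesses the literals of the target that lie in it. Literals outside the pool are replaced by a single random linear test. That test depends on the unknown noise rates through only one number, which is also guessed.

Both constant functions go in the list, so assume that each label has probability greater than $\epsilon$. Subscripts $+$ and $-$ denote conditioning on the label. Let $S$ be the set of variables of the target, and put
$$\gamma=\frac{\epsilon\mu}{6k},\quad N=\Big\lceil\frac{2\cdot10^5}{(\epsilon\gamma)^4}\Big\rceil,\quad\beta=\frac1{\gamma N},\quad\tau=\frac{\mu^2}{2N},\quad\Lambda^2=\frac{\epsilon\gamma^4N^2}{32},\quad\rho=\frac{\epsilon\Lambda}{12}.$$
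These values satisfy $\beta\le\gamma/4$, $10N/\rho^2\le\epsilon/4$ and $\rho\ge1$. Define
$$\bar x_i=\mathbb E_+x_i,\qquad v_i=\bar x_i-x_i,\qquad u_i=\mathbb E_+\tilde x_i-\tilde x_i .$$
Then $|u_i|\le2$ and $\mathbb E[u_i\mid\mathbf x]=\mu_iv_i$.

**The algorithm.**

1. Estimate every $\operatorname{Cov}_+(\tilde x_i,\tilde x_j)$ to within $\tau$. Let $U$ consist of those $i$ whose estimates have magnitude at most $\tau$ for all $j\ne i$.
2. Start with $J=\emptyset$ and $\mathbf w=0$. Put $r=\max(0,1-\langle\mathbf w,\mathbf u\rangle)$, and estimate $\mathbb E_-[ru_i]$ to within $\gamma$ for every $i\in U\setminus J$. If some estimate has magnitude at least $2\gamma$, add that $i$ to $J$, set $w_i=\pm\beta$ with the sign of the estimate, and repeat with the new $r$.
3. From now on restrict all vectors to $J$. For $\Sigma=\mathbb E_-[\mathbf u\mathbf u^T]$, compute $\hat\Sigma$ with $\Sigma\preceq\hat\Sigma\preceq\Sigma+I$. To do so, estimate $\Sigma$ to within $1/2$ in operator norm and add $I/2$.
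4. Draw five independent vectors $\boldsymbol\xi\sim\mathcal N(0,\hat\Sigma)$. For each of them, each $k$-conjunction $C$ on $J$, and each multiple $\theta$ of $\rho$ in $[-5N,5N]$, output the hypothesis
$$C(\mathbf x)\ \wedge\ \big[\,|\langle\boldsymbol\xi,\mathbf x\rangle-\theta|\le2\rho\,\big].$$

Assume for now that all estimates have the stated accuracy.

**The pool is small.** The function $t\mapsto\frac12\max(0,1-t)^2$ has a $1$-Lipschitz derivative. Each addition in Step 2 therefore lowers $\frac12\mathbb E_-r^2$ by at least $\beta\gamma-2\beta^2\ge1/(2N)$. This quantity starts at $1/2$ and is nonnegative. Hence
$$|J|\le N,\qquad\|\mathbf w\|_1\le1/\gamma,\qquad\|\mathbf w\|_2^2\le1/(\gamma^2N).\tag{3}$$

**Literals outside the pool.** For $i\in S$, the attribute $x_i$ is constant on positive examples, so there $\tilde x_i$ is independent of the other attributes. Thus $S\subseteq U$. For $i\in S\setminus J$, the noise $e_i$ is independent of $(\mathbf x,r)$. The stopping rule then gives
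$$3\gamma\ge|\mathbb E_-[ru_i]|=2\mu_i\,\mathbb E_-[r\,\mathbf 1_{x_i\ne\bar x_i}].$$
Let $C^*$ be the conjunction of the target's literals on $J$, and let $M$ be the set of points that satisfy it. A negative example in $M$ violates a literal of $S\setminus J$. Hence
$$\mathbb E_-[r\,\mathbf 1_M]\le\frac{3k\gamma}{2\mu}=\frac\epsilon4.\tag{4}$$

**A quadratic form separates the labels on $M$.** Put $Q(\mathbf x)=\mathbf v^T\hat\Sigma\mathbf v$.

On positive examples, the covariance matrix of the clean attributes in $J$ has diagonal entries at most $1$. Its other entries have magnitude at most $2\tau/\mu^2=1/N$. So its operator norm is at most $2$. As $\operatorname{tr}\hat\Sigma\le5N$, we obtain
$$\mathbb E_+Q\le10N.\tag{5}$$

For negative examples, let $E=\{\mathbf x\in M:Q(\mathbf x)<\Lambda^2\}$. We claim that
$$\Pr\nolimits_-[E]<\epsilon/2.\tag{6}$$
Suppose not. Put $\mathbf b=\mathbb E_-[\mathbf v\mid E]$ and $\mathbf b'=\mathbb E_-[\mathbf u\mid E]$. The event $E$ is determined by the clean point, so $b_i'=\mu_ib_i$.

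From $r\ge1-\langle\mathbf w,\mathbf u\rangle$ and (4), we get $\langle\mathbf w,\mathbf b'\rangle\ge1/2$. By (3), this forces $\|\mathbf b'\|_2^2\ge\gamma^2N/4$. Whatever the rates are, $0<\mu_i\le1$, and so
$$\langle\mathbf b,\mathbf b'\rangle=\sum_i\mu_ib_i^2\ge\|\mathbf b'\|_2^2 .$$
It follows that
$$\mathbf b^T\hat\Sigma\mathbf b\ge\mathbb E_-\langle\mathbf b,\mathbf u\rangle^2\ge\Pr\nolimits_-[E]\,\langle\mathbf b,\mathbf b'\rangle^2\ge\frac\epsilon2\cdot\frac{\gamma^4N^2}{16}=\Lambda^2 .$$
But convexity gives $\mathbf b^T\hat\Sigma\mathbf b\le\mathbb E_-[Q\mid E]<\Lambda^2$. This contradiction proves (6).

**The random test.** Consider one draw of $\boldsymbol\xi$. Take $C=C^*$, and let $\theta$ be $\langle\boldsymbol\xi,\bar{\mathbf x}\rangle$ rounded towards zero to a multiple of $\rho$. For fixed $\mathbf x$, the variable $\langle\boldsymbol\xi,\mathbf v\rangle$ is centred Gaussian with variance $Q(\mathbf x)$.

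- A positive example is rejected only if $|\langle\boldsymbol\xi,\mathbf v\rangle|>\rho$. By (5), this has probability at most $10N/\rho^2\le\epsilon/4$.
- A negative example outside $E$ is accepted only if $Q(\mathbf x)\ge\Lambda^2$ and $|\langle\boldsymbol\xi,\mathbf v\rangle|\le3\rho$. This has probability at most $6\rho/(\sqrt{2\pi}\Lambda)\le\epsilon/4$.

By Markov's inequality, with probability at least $1/2$ over $\boldsymbol\xi$, these two kinds of error have total mass at most $\epsilon/2$. By (6), the hypothesis is then accurate.

The variance of $\langle\boldsymbol\xi,\bar{\mathbf x}\rangle$ is at most $5N^2$, so $\theta\in[-5N,5N]$ with probability at least $4/5$. Each draw therefore puts an accurate hypothesis in the list with probability at least $3/10$. All five fail with probability less than $0.17$.

**Resources.** The list has at most $2+5(10N+1)(2N+1)^k$ members. Use fresh examples in each of the at most $N+1$ rounds of Step 2. If that number of rounds is exceeded, or either label is too rare in the sample, return only the constants.

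By (3), all the averaged quantities are $O(1/\gamma)$ in magnitude. They change by $O(\zeta/\gamma)$ when the means $\mathbb E_+\tilde x_i$ are replaced by estimates of accuracy $\zeta$. Hoeffding's inequality and a union bound show that $\mathrm{poly}(k/\epsilon\mu)\log n$ examples make all estimates accurate with probability at least $0.9$. The total failure probability is below $1/3$. Steps 1–3 take polynomial time, and Step 4 takes $\mathrm{poly}(N)$ operations per hypothesis. ∎

### A.5 Proof of Theorem 4

**Part (a).** For each $i$, choose an input $\mathbf z^{(i)}$ at which flipping variable $i$ changes $f$. Draw $I$ uniformly from $[k]$. Let $\mathbf z$ agree with $\mathbf z^{(I)}$ outside $I$, and let $z_I$ be uniform. Use copy instances with $m=2$.

Fix $h$, let $\mathcal A$ be the set of selectors for which it is accurate, and draw $\sigma$ uniformly from $\mathcal A$. Let $K$ be the set of groups whose two clean attributes differ. It contains each group independently with probability $p$, and is independent of $(\sigma,I,\mathbf z)$.

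Condition on $I\in K$. The error of $h$ is then at most $\epsilon/p\le1/25$. The two possible values of $\sigma_I$ give opposite labels to $\mathbf x$. So $h(\mathbf x)$ and $I$ yield a guess of $\sigma_I$ that is wrong with probability at most $1/25$.

Here $x_{I1}=-x_{I2}$ is uniform and independent of $(\sigma,I,K)$. The other groups are determined by $I$, $K\setminus\{I\}$ and $\sigma_{K\setminus\{I\}}$. The binary entropy of $1/25$ is below $1/4$, so Fano's inequality gives
$$\frac14\ge\frac1k\sum_i\mathbb E_K\,H(\sigma_i\mid\sigma_{K\setminus\{i\}})\ge\frac1k\,\mathbb E_K\,H(\sigma\mid\sigma_K)\ge\frac{\log_2|\mathcal A|}k-p .$$
In this display $K$ has its unconditional law, since conditioning on $i\in K$ does not affect $K\setminus\{i\}$. The second step uses $H(\sigma_i\mid\sigma_{K\setminus\{i\}})\ge H(\sigma_i\mid\sigma_K)$ and subadditivity. Thus $|\mathcal A|\le2^{3k/4}$, and every net has at least $2^{k/4}$ members.

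**Part (b).** We combine coordinate descent on a margin loss (Mason et al., 1999) with the usual Fourier correction for known noise (see Bshouty et al., 2003). The rate of an attribute is guessed when that attribute is first used.

Write $\chi_A=\prod_{i\in A}x_i$. For a vector $\boldsymbol\lambda$, let $\mathsf N_{\boldsymbol\lambda}$ be the linear operator that multiplies $\chi_A$ by $\lambda_A=\prod_{i\in A}\lambda_i$. On a single coordinate it equals the identity plus $\lambda_i-1$ times an operator of sup-norm $1$. Hence
$$\|\mathsf N_{\boldsymbol\lambda}g-g\|_\infty\le\Big(\prod_i(1+|\lambda_i-1|)-1\Big)\|g\|_\infty.\tag{7}$$

Put $\eta=\epsilon\mu^d/(2W)$, so that $T>\eta^{-2}$, and put $\delta=\eta/(8dT^2)$. Fix a grid in $[\mu,1]$ with spacing $\delta\mu$.

Given the observed law $P$, build a tree of depth $T$. Each node holds a set $J$ of attributes, a polynomial $G$ in these attributes, and a grid value $\hat\mu_i$ for each $i\in J$. At the root, $J=\emptyset$ and $G=0$. At each node, put $r(\mathbf x,y)=\max(0,1-yG(\mathbf x))$, and for $|A|\le d$ put
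$$q_A=\mathbb E_P\Big[\big(\mathsf N_{1/\hat{\boldsymbol\mu}}(yr\chi_{A\cap J})\big)(\tilde{\mathbf x},y)\ \chi_{A\setminus J}(\tilde{\mathbf x})\Big].$$
Choose $A$ to maximize $|q_A|$. Add $\eta\operatorname{sign}(q_A)\chi_A$ to $G$, and add $A$ to $J$. Create one child for each assignment of grid values to the new attributes.

The net consists of $\operatorname{sign}G$ over all nodes. It depends only on $P$. Its size is at most $(T+1)(2+1/(\delta\mu))^{dT}$, which is within the stated bound.

Fix an instance that produces $P$, and follow the branch on which each $\hat\mu_i$ is nearest to $\mu_i$. On this branch $|\mu_i/\hat\mu_i-1|\le\delta$, $|J|\le dT$ and $r\le2T$. Averaging over the noise applies the operator $\mathsf N_{(\mu_i)}$. So (7) gives
$$\big|q_A-\mu_{A\setminus J}\,\mathbb E_D[yr\chi_A]\big|\le2T\big((1+\delta)^{dT}-1\big)\le\eta/2 .$$

If $\operatorname{sign}G$ is not accurate, then $\mathbb E_D[yrF]\ge\mathbb E_Dr\ge\epsilon$. So some $A$ has $|\mathbb E_D[yr\chi_A]|\ge\epsilon/W$, and hence $|q_A|\ge3\eta/2$. The chosen $A$ therefore satisfies $\operatorname{sign}(q_A)\,\mathbb E_D[yr\chi_A]\ge\eta$.

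The step then lowers $\frac12\mathbb E_Dr^2$ by at least $\eta^2/2$. This quantity starts at $1/2$, so it cannot fall in this way $T$ times in a row. Some node on the branch is therefore accurate.

**The equivalence.** If the number of variables in $\mathcal F$ is unbounded, part (a) shows that the list size is unbounded. If it is at most $k$, apply part (b) with $F=c$, $d=k$ and $W=2^{k/2}$. This value of $W$ is valid by Parseval's identity and Cauchy–Schwarz. ∎

### A.6 Proof of Theorem 5

The class itself is a net, which gives the upper bound. For the lower bound, put $m=\lfloor n/k\rfloor$ and $q=p/(1+p)$. Draw $I$ and $\mathbf z$ as in A.5. Let $\lambda_i$ be the sign for which $f(\mathbf z)=\lambda_iz_i$ whenever $I=i$.

Given $\sigma$, let $V_i$ be the subgroup of $\{-1,1\}^m$ on which coordinate $\sigma_i$ equals $1$. Draw the following vectors independently for each group $i$.

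- With probability $p$, the vector $\boldsymbol\omega_i$ is uniform on $V_i$, and we call the group *scrambled*. Otherwise $\boldsymbol\omega_i=\mathbf 1$. The clean group is $z_i\boldsymbol\omega_i$.
- With probability $q$, the noise vector $\mathbf e_i$ is uniform on the complement of $V_i$. Otherwise $\mathbf e_i=\mathbf 1$.

Every noise rate is at most $q\le p$. Since $p(1-q)=q$, the coordinatewise product of $\boldsymbol\omega_i$ and $\mathbf e_i$ is uniform on $\{-1,1\}^m$ with probability $2q$, and equals $\mathbf 1$ otherwise. So the observed law does not depend on $\sigma$.

Let $\nu_\sigma$ be the law of $\boldsymbol\omega$. Define $\nu$ in the same way, with each $V_i$ replaced by the whole cube. Then $\nu_\sigma\le2^k\nu$. For a fixed $h$, put
$$\Delta_{ij}(\boldsymbol\omega)=\lambda_i\,\mathbb E_{\mathbf u}[u_j\,h(\mathbf x)].$$
Here group $i$ of $\mathbf x$ is a uniform vector $\mathbf u$, and each other group $l$ equals $z^{(i)}_l\boldsymbol\omega_l$. By Parseval's identity, $\sum_j\Delta_{ij}^2\le1$, so we may take $B=1$.

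Suppose $h$ is accurate for $\sigma$, and condition on group $I$ being scrambled. That group is then uniform on the cube, the label is $\lambda_Ix_{I\sigma_I}$, and the error of $h$ is at most $\epsilon/p$. Hence
$$\mathbb E_{\nu_\sigma}\frac1k\sum_i\Delta_{i\sigma_i}\ge1-\frac{2\epsilon}p .$$
By Cauchy–Schwarz, Lemma 1 applies with $\alpha=(1-2\epsilon/p)^2$. Every net has at least $(m^\alpha/4)^k$ members. ∎

## B Details of examples

### B.1 Example 1

These are the copy instances with $k=1$ and $m=n$. Consider instance $j$. A conjunction with a literal on an attribute other than $x_j$ rejects a positive example with probability at least $p$, so its error is at least $p/2$. The constants and the negation of $x_j$ have error at least $1/2$. Thus $x_j$ is the only accurate conjunction.

Given $y$, the clean attributes are independent, and each equals $y$ with probability at least $1-p$. By Hoeffding's inequality, the majority of any $r$ of them has error at most $\exp(-r\mu^2/2)$ in all $n$ instances.

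### B.2 Example 2

A tree of depth $d$ is a signed sum of at most $2^d$ leaf indicators. Each indicator has degree at most $d$ and coefficients of total absolute value $1$. Theorem 4(b) with $W=2^d$ gives the upper bound.

For the lower bound, take the complete tree with a different variable at every internal node and opposite labels on sibling leaves. It depends on $2^d-1$ variables, so Theorem 4(a) gives list size at least $2^{(2^d-1)/4}$.
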